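\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{statement}{Statement}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Primal Decomposition Solves Bounded Nonconvex Polynomial Problems of Fixed Treedepth to Global Accuracy $\epsilon$ in Time Polynomial in $\log(1/\epsilon)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known guarantees for decomposing nonconvex problems with coupling variables mostly concern stationary points, or global optima at a cost that grows like a power of $1/\epsilon$. In this paper, we consider problems with rational polynomial data, bounded variables, and nonlinear equality and inequality constraints. We fix the number of coupling variables, the dimension of each subproblem, and the number of decomposition levels. We show that primal decomposition then decides feasibility and finds an exactly feasible, globally $\epsilon$-optimal point in time polynomial in the input size and $\log(1/\epsilon)$. It also runs in polylogarithmic time on polynomially many processors. The numbers of subproblems and constraints and the degrees (counted in unary) are unrestricted, and no regularity is assumed. The main tool is a list of at most $2D^5$ rational functions of the coefficients, of degree polynomial in $D$ and $\log(1/\epsilon)$, that approximates every root in $[-1,1]$ of every nonzero real polynomial of degree at most $D$. Conversely, unless $\mathrm{P}=\mathrm{NP}$, a subgraph-closed class of interaction graphs admits a polynomial time bound of this kind only if it has bounded treedepth. Finally, we extend the algorithm to approximate stationary points, logarithmic objectives, and a continuum of subproblems. The exponents are large, and the results are theoretical.
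\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} large problems in communications, energy systems, and planning under uncertainty consist of small parts that share a few variables. Primal decomposition fixes the shared variables, optimizes the parts independently, and leaves the shared variables to a master problem~\cite{benders,palomar}. For convex problems, the master problem is convex, and cutting plane methods solve it with a cost that grows logarithmically in the inverse accuracy.

For nonconvex problems, the guarantees are weaker. Zhai, Cui, and Tsang~\cite{zhai} develop parallel decomposition algorithms that admit nonlinear equality constraints. Their Primal Decomposition Algorithm (PD-A) produces stationary points, provided that the iterates stay near a point where the subproblems' Karush--Kuhn--Tucker (KKT) systems are nonsingular. Lou \emph{et al.}~\cite{lou} use barrier smoothing and warm starts to allow arbitrary initial points, and they also obtain stationarity under nondegeneracy assumptions. Decomposition combined with branching~\cite{cao,ogbe} converges to global optima, but we know of no polynomial time bound for it.

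Polynomial time bounds are available when the accuracy $\epsilon$ is moderate. Vigneron~\cite{vigneron} optimizes sums of nonnegative algebraic functions of constant description complexity, such as the objective of a master problem, in time polynomial in $1/\epsilon$. Bienstock and Mu\~noz~\cite{bm} obtain approximately feasible and optimal points for polynomial problems of bounded treewidth, again in time polynomial in $1/\epsilon$. Special classes with box constraints can be solved in polynomial time~\cite{khaj}, but box-constrained quadratic problems are already strongly NP-hard at treewidth two~\cite{dpk}. Without any structure, even finding a stationary point of a quadratic problem to high accuracy is CLS-complete~\cite{fghs}.

Thus, these works leave open whether coupling variables allow a nonconvex problem to be solved globally in time polynomial in $\log(1/\epsilon)$. The difficulty is algebraic. Each subproblem's value function has a short exact description, but a sum of $I$ of them can have algebraic degree $2^I$. The value functions can also be discontinuous and have lower-dimensional domains, so the master problem cannot simply be sampled or smoothed. We answer the question as follows.

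1) We construct at most $2D^5$ rational functions of the coefficients of a polynomial of degree at most $D$ that together approximate all its roots in $[-1,1]$ (Lemma~\ref{lem roots}). The error bound is uniform over all nonzero real polynomials, and the degrees are polynomial in $D$ and $\log(1/\epsilon)$. Consequently, in fixed dimension, any sum of bounded semialgebraic functions can be approximated on its exact domain by one semialgebraic function of polynomial size (Theorem~\ref{thm sum}).

2) We propose a Global Primal Decomposition Method (GPD-M) and a corresponding algorithm (GPD-A) for polynomial problems with bounded variables. When the number of levels and the number of variables per subproblem, including its coupling variables, are fixed, GPD-A returns an exactly feasible, globally $\epsilon$-optimal point. Its time is polynomial in the input size and $\log(1/\epsilon)$, and its parallel time is polylogarithmic (Theorem~\ref{thm main}). With two levels and one coupling variable, a variant takes time nearly linear in the number of subproblems (Theorem~\ref{thm one}).

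3) We show that this structure is necessary. Unless $\mathrm{P}=\mathrm{NP}$, the subgraph-closed classes of interaction graphs that admit such a polynomial time bound are exactly those of bounded treedepth. Under the Exponential Time Hypothesis (ETH), the exponent must grow exponentially with the depth (Theorem~\ref{thm limits}). The reductions are standard; the new part of this dichotomy is the algorithm.

4) We extend the algorithm, in fixed dimensions, to approximate KKT points, logarithmic objectives, and expectations over a uniformly distributed parameter (Section~\ref{sec ext}).

Section~\ref{sec pre} collects definitions and known tools. Section~\ref{sec gpd} presents GPD-M and GPD-A, and Section~\ref{sec limits} gives the lower bounds. Sections~\ref{sec comp}--\ref{sec exm} contain comparisons, extensions, and examples. Section~\ref{sec con} concludes. Proofs are in the Appendix.

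\textbf{Notation}: Vectors and matrices are in boldface. The symbols $\mathbf{I}$, $\otimes$, and $\mathrm{i}$ denote the identity matrix, the Kronecker product, and the imaginary unit. The projection onto a box $\mathcal{X}$ is $\operatorname{P}_{\mathcal{X}}$, and $[\cdot]_+$ is the positive part. For $v:\R^k\to\R\cup\{+\infty\}$, $\dom v$ is the set where $v$ is finite.

\textbf{General Statements}: Time is measured in bit operations. Accuracies are rational numbers in $(0,1]$ written in binary, so that $\epsilon=2^{-p}$ adds $O(p)$ to the input length. A real algebraic number is represented by an integer polynomial and a rational isolating interval.

\section{Preliminaries}\label{sec pre}
In this section, we fix the representation of functions and recall the results that we use.

\begin{definition}[Semialgebraic Functions]\label{def sa}
A \emph{formula} is a Boolean combination of sign conditions on integer polynomials. Polynomials are lists of monomials, with coefficients in binary and exponents in unary. A \emph{semialgebraic function} $v:\R^k\to\R\cup\{+\infty\}$ is given by a formula for its graph $\{(\y,v(\y)):\y\in\dom v\}$ and an integer $B\geq1$ such that $|v|\leq B$ on $\dom v$.
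\end{definition}

Thus, our semialgebraic functions are bounded on their domains. They need not be continuous, and their domains need not be closed.

\begin{definition}[Efficient Procedures]
A procedure on polynomials or formulas in $O(k)$ variables, $k\geq2$, is \emph{efficient} if the following hold for inputs of length $N$: 1) it can be carried out in time $N^{k^{O(1)}}$; 2) for each fixed $k$, it can be carried out in time $(\log N)^{O(1)}$ on $N^{O(1)}$ processors.
\end{definition}

A constant number of stages, each consisting of polynomially many independent efficient procedures, is again efficient.

\begin{statement}[Known Tools]\label{tools}
The following are efficient.
\begin{enumerate}
\item Eliminating a constant number of blocks of real quantifiers from a formula \cite[Theorem~1.2]{renegar92}.
\item Listing the sign vectors that a family of polynomials attains on $\R^k$. For $s$ polynomials of degree at most $\Delta\geq2$, there are $(s\Delta)^{O(k)}$ of them \cite[Proposition~4.1]{renegar92}.
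\item Computing iterated sums and products, determinants, and adjugates of matrices of polynomials \cite{bcp}.
\item Finding a point with real algebraic coordinates that satisfies a satisfiable formula \cite[Chapter~13]{bpr}.
\end{enumerate}
\end{statement}

For the parallel bound in 4), one chooses the coordinates one at a time, using 1) to project and Neff's algorithm~\cite{neff} to isolate univariate roots.

By Statement~\ref{tools}.1, partial minimization of a semialgebraic function $u$ is efficient. Indeed, $t=\inf_{\x}u(\x,\y)$ holds exactly when no value of $u(\cdot,\y)$ is below $t$ and, for every $t'>t$, some value is below $t'$.

\section{Global Primal Decomposition}\label{sec gpd}
In this section, we formulate a problem with several levels of coupling variables and present GPD-M and GPD-A.

\subsection{Problem Formulation}
Let $\T$ be a rooted tree. Each node $a$ has a (possibly empty) vector of variables $\x_a$, and $\y_a$ collects the variables of the proper ancestors of $a$. Consider
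\begin{align*}
\mathcal{P}:\ \min_{\x}\ & f(\x)\triangleq\sum_{a\in\T}f_a(\x_a,\y_a)\\
s.t.\ &\mathbf{g}_a(\x_a,\y_a)\preceq\mathbf{0},\ a\in\T,\\
&\mathbf{h}_a(\x_a,\y_a)=\mathbf{0},\ a\in\T,\\
&\x_a\in\mathcal{X}_a,\ a\in\T,
\end{align*}
with optimal value $f^*$. When $\T$ has two levels, this is the form of Problem $\mathcal{P}^{pd}$ in~\cite{zhai}: the root holds the coupling variables, and the leaves are the subproblems.

\begin{assumption}[Assumptions on Problem $\mathcal{P}$]\label{assump}
1) All $f_a$, $\mathbf{g}_a$, and $\mathbf{h}_a$ are polynomial with rational coefficients;
2) each $\mathcal{X}_a$ is a bounded box with rational corners;
3) $\T$ has at most $L$ levels, and each path from the root to a leaf carries at most $d\geq2$ scalar variables.
\end{assumption}

Let $N$ be the length of the input, including $\epsilon$. Define $\varphi_a(\x_a,\y_a)$ to be $f_a(\x_a,\y_a)$ if the constraints of node $a$ hold and $\x_a$ and $\y_a$ lie in their boxes, and $+\infty$ otherwise. Then $\varphi_a$ is a semialgebraic function of at most $d$ variables. With $\mathcal{C}(a)$ denoting the children of $a$, the exact value functions satisfy
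\begin{equation}\label{eq dp}
V_a(\y_a)=\inf_{\x_a}\Big(\varphi_a(\x_a,\y_a)+\sum_{b\in\mathcal{C}(a)}V_b(\x_a,\y_a)\Big),
\end{equation}
and the value at the root is $f^*$. This is nonserial dynamic programming~\cite{bb}.

The infimum in \eqref{eq dp} is efficient, but the sum is not. Describing it requires one quantified variable per child, and eliminating these variables can produce exponential degrees (Example~\ref{exm sqrt}).

\subsection{GPD-M and Its Theoretical Analysis}
GPD-M replaces each summand in \eqref{eq dp} by a piecewise rational function with the same domain. When rational functions are added, their degrees add instead of multiplying. The task is therefore to find pieces that are few, accurate, and of low degree. Since a value function is a root of a polynomial whose coefficients depend on the coupling variables, we begin with roots.

\begin{lemma}\label{lem roots}
Let $P(\y,t)$ be an integer polynomial, with $\y\in\R^k$ and degree at most $D\geq2$ in $t$. Given $P$ and $\epsilon$, one can efficiently compute at most $2D^5$ pairs $(U,W)$ of integer polynomials in $\y$ with the following property. If $P(\y,\cdot)\not\equiv0$ and $t\in[-1,1]$ is a root of $P(\y,\cdot)$, then some pair satisfies
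\[
W(\y)\neq0,\qquad |U(\y)/W(\y)-t|\leq\epsilon .
\]
The degrees of $U$ and $W$ are at most $(D+\log(1/\epsilon))^{O(1)}$ times the degree of $P$ in $\y$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app roots}.
\end{IEEEproof}

Lemma~\ref{lem roots} allows multiple roots and vanishing leading coefficients. The proof sorts the complex roots along a direction that is not nearly perpendicular to any of their differences. Each comparison is then accurately made by a rational function of Newman's type~\cite{newman}. As in enumeration sorting, a root's rank is a sum of comparisons. The root of a given rank is thus approximated by a symmetric rational function of all roots, which is a rational function of the coefficients.

For fixed $D$, approximations of degree polylogarithmic in $1/\epsilon$ can also be extracted from Renegar's root finder~\cite{renegar87}, and Je\v{r}\'abek~\cite{jerabek} treats fixed $D$ by power series. The polynomial dependence on $D$ is essential here, because the degrees at one level already grow with the size and accuracy of the level below.

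\begin{lemma}\label{lem cover}
Given a semialgebraic function $v$ on $\R^k$ and $\epsilon$, one can efficiently compute formulas for sets $\mathcal{E}_j$ whose union is $\dom v$, and rational functions $R_j$ whose denominators do not vanish on $\mathcal{E}_j$, such that $v\leq R_j\leq v+\epsilon$ on $\mathcal{E}_j$.
\end{lemma}

\begin{theorem}\label{thm sum}
Given semialgebraic functions $v_1,\ldots,v_I$ on $\R^k$ and $\epsilon$, one can efficiently compute a piecewise rational semialgebraic function $u$ such that $\dom u=\bigcap_i\dom v_i$ and
\[
\sum_{i=1}^Iv_i\leq u\leq\sum_{i=1}^Iv_i+\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app sum} for both results.
\end{IEEEproof}

Theorem~\ref{thm sum} approximates the values but preserves the domain. Hence, equality constraints are never relaxed. GPD-M is the recursion \eqref{eq dp} with each sum replaced by the function in Theorem~\ref{thm sum}.

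\subsection{GPD-A and Its Complexity Analysis}
Algorithm~\ref{alg} performs this recursion from the leaves to the root and then recovers a solution from the root to the leaves. Each edge of $\T$ carries one message in each direction.

\begin{algorithm}[t]
\caption{GPD-A}\label{alg}
\begin{algorithmic}[1]\small
\STATE \textbf{initialization}: Set $\theta=\epsilon/(2|\T|)$.
\FOR{each level, from the bottom, and all its nodes $a$ in parallel}
\STATE By Theorem~\ref{thm sum} with accuracy $\theta$, compute an approximation $u_a$ of $\varphi_a+\sum_{b\in\mathcal{C}(a)}v_b$.
\STATE Compute $v_a(\y_a)=\inf_{\x_a}u_a(\x_a,\y_a)$ and send its description to the parent, if any.
\ENDFOR
\STATE If the value at the root is $+\infty$, report infeasibility and stop.
\FOR{each level, from the top, and all its nodes $a$ in parallel}
\STATE Given the ancestors' choices $\hat{\y}_a$, find an algebraic point $\hat{\x}_a$ with $u_a(\hat{\x}_a,\hat{\y}_a)\leq v_a(\hat{\y}_a)+\theta$.
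\STATE Send $(\hat{\x}_a,\hat{\y}_a)$ to the children.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm main}
Suppose that Assumption~\ref{assump} holds. Then:
\begin{enumerate}
\item GPD-A either correctly reports that Problem $\mathcal{P}$ is infeasible, or returns a feasible point $\hat{\x}$ with real algebraic coordinates and $f(\hat{\x})\leq f^*+\epsilon$.
\item GPD-A takes time $N^{d^{O(L)}}$. For fixed $d$ and $L$, this is polynomial in the size of $\mathcal{P}$ and $\log(1/\epsilon)$, and GPD-A can run in time $(\log N)^{O(1)}$ on $N^{O(1)}$ processors.
\end{enumerate}
Both statements remain true for minimizing $\sum_a\varphi_a$ with arbitrary semialgebraic functions $\varphi_a(\x_a,\y_a)$, where $f^*$ is the infimum.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app main}.
\end{IEEEproof}

The bound involves no condition number, and the subproblems may be degenerate or infeasible for some values of the coupling variables. With one coupling variable, the dependence on the number of subproblems is nearly linear.

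\begin{theorem}\label{thm one}
Suppose that Assumption~\ref{assump} holds with $L=2$ and fixed $d$, the root has one variable, there are $I$ leaves, and each $\varphi_a$ has length at most $s$. Then the output in Theorem~\ref{thm main}.1 can be computed in time $I\cdot(s+\log(I/\epsilon))^{O(1)}$ for $\epsilon=2^{-p}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app one}.
\end{IEEEproof}

\section{Limits of Primal Decomposition}\label{sec limits}
In this section, we show that the restriction on the depth cannot be removed. To \emph{solve} a problem means to produce the output in Theorem~\ref{thm main}.1.

The \emph{interaction graph} of a polynomial problem joins two scalar variables if they occur in a common constraint or a common monomial of the objective. The \emph{treedepth} of a graph is the least number of levels of a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. A class of graphs has bounded treedepth if and only if the paths in its graphs have bounded length~\cite[Chapter~6]{sparsity}.

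\begin{theorem}\label{thm limits}
Consider problems with rational polynomial data and bounded boxes.
\begin{enumerate}
\item Let $\mathcal{G}$ be a class of graphs closed under subgraphs. If $\mathcal{G}$ has bounded treedepth, the problems with interaction graph in $\mathcal{G}$ can be solved in time $N^{O(1)}$. Otherwise, solving them is NP-hard, even for quadratic data and $\epsilon=1/2$.
\item Under ETH, no algorithm solves all instances of Problem $\mathcal{P}$ with $L\leq d$ in time $N^{2^{o(d)}}$.
\item Under ETH, no algorithm solves all instances with $L=2$ in time $\chi(d)N^{o(d)}$ for a computable $\chi$, even if each leaf has one variable and there are only box constraints.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app limits}.
\end{IEEEproof}

By Theorem~\ref{thm limits}.1, unless $\mathrm{P}=\mathrm{NP}$, every subgraph-closed sparsity pattern that guarantees polynomial time is one to which primal decomposition with boundedly many levels applies. For $L\leq d$, the exponent in Theorem~\ref{thm main} is $2^{O(d\log d)}$, while Theorem~\ref{thm limits}.2 excludes $2^{o(d)}$.

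\section{Comparisons}\label{sec comp}
Table~\ref{table comp} compares GPD-A with the closest algorithms.

\begin{table}[t]
\centering
\caption{Guarantees for nonconvex problems with coupling variables.}\label{table comp}
\begin{tabular}{|p{1.1cm}|p{2.1cm}|p{2.1cm}|p{1.6cm}|}
\hline
 & Problem class & Output & Dependence on accuracy\\ \hline
\cite{zhai}, \cite{lou} & Smooth, nondegenerate & Stationary point & Asymptotic or local\\ \hline
\cite{vigneron} & Nonnegative summands of constant complexity & Global, relative error $\epsilon$ & Polynomial in $1/\epsilon$\\ \hline
\cite{bm} & Polynomial, fixed treewidth & Global, approximately feasible & Polynomial in $1/\epsilon$\\ \hline
GPD-A & Polynomial, fixed treedepth & Global, exactly feasible & Polynomial in $\log(1/\epsilon)$\\ \hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \textbf{Scope:} The algorithms in \cite{zhai,lou} accept general smooth functions and large subproblems, and they are practical. GPD-A needs polynomial data and fixed dimensions, but no initial point or regularity.
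\item \textbf{Accuracy:} For bounded summands with rational data, GPD-A improves the dependence on $\epsilon$ in \cite{vigneron} exponentially, and it allows growing degrees. Relative error in the optimal value is covered too. For nonnegative $v_i$, $\inf\sum_iv_i$ is within a factor $I$ of $\inf\max_iv_i$. By Statement~\ref{tools}.1, the latter is an algebraic number of polynomial length, so it is zero or at least $2^{-N^{O(1)}}$.
\item \textbf{Representation:} Binyamini and Novikov~\cite{bn} give analytic parametrizations of semialgebraic sets with polynomial complexity bounds. Lemma~\ref{lem cover} instead gives explicit rational functions of the original coupling variables, so the results of different subproblems can be added directly.
\end{enumerate}

\section{Extensions}\label{sec ext}

\subsection{Stationary Points and Logarithmic Objectives}
The goal in \cite{zhai} is a stationary point. The next result provides an approximate one, with multipliers and a global bound on its value. It needs no constraint qualification, and in exchange its feasibility is approximate. Let $\mathbf{g}$ and $\mathbf{h}$ stack all constraints, and let $\mathcal{X}=\prod_a\mathcal{X}_a$.

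\begin{corollary}\label{cor kkt}
Suppose that Assumption~\ref{assump} holds with fixed $d$ and $L$, and that $\mathcal{P}$ is feasible. In time $N^{O(1)}$, one can compute $\hat{\x}\in\mathcal{X}$ and $\rho>0$ such that, with $\boldsymbol{\mu}=\rho[\mathbf{g}(\hat{\x})]_+$ and $\boldsymbol{\lambda}=\rho\mathbf{h}(\hat{\x})$,
\begin{gather*}
f(\hat{\x})\leq f^*+\epsilon,\qquad\|([\mathbf{g}(\hat{\x})]_+,\mathbf{h}(\hat{\x}))\|_2\leq\epsilon,\\
\big\|\hat{\x}-\operatorname{P}_{\mathcal{X}}\big(\hat{\x}-\nabla f(\hat{\x})-\nabla\mathbf{g}(\hat{\x})\boldsymbol{\mu}-\nabla\mathbf{h}(\hat{\x})\boldsymbol{\lambda}\big)\big\|_2\leq\epsilon.
\end{gather*}
\end{corollary}

Rate maximization problems have logarithmic objectives. They are covered because Theorem~\ref{thm main} allows growing degrees.

\begin{corollary}\label{cor log}
For fixed $d$ and $L$, Problem $\mathcal{P}$ can still be solved in time $N^{O(1)}$ if its objective also contains terms $c\log(1+r(\x_a,\y_a))$, where $c$ is rational and $r$ is a nonnegative semialgebraic function that is finite on the boxes.
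\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app cor} for both corollaries.
\end{IEEEproof}

\subsection{A Continuum of Subproblems}
In stochastic programming, the subproblems are often samples of a continuous parameter. In fixed dimension, sampling can be avoided.

\begin{theorem}\label{thm int}
Fix the dimensions of $\x$, $\y$, and $\boldsymbol{\xi}\in[0,1]^q$. Let $\varphi_0(\y)$ and $\varphi(\x,\y,\boldsymbol{\xi})$ be semialgebraic functions. Suppose that $\dom\varphi_0\neq\emptyset$ and that $\varphi(\cdot,\y,\boldsymbol{\xi})$ is finite somewhere for all $\y\in\dom\varphi_0$ and $\boldsymbol{\xi}\in[0,1]^q$. Then an $\epsilon$-minimizer of
\[
\varphi_0(\y)+\int_{[0,1]^q}\inf_{\x}\varphi(\x,\y,\boldsymbol{\xi})\,d\boldsymbol{\xi}
\]
can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app int}.
\end{IEEEproof}

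The volume of a single semialgebraic set can be computed to high precision by differential equations~\cite{lms}. Theorem~\ref{thm int} requires an approximation that is uniform in $\y$. We obtain it by applying Theorem~\ref{thm sum} to a quadrature rule on a geometric mesh that moves with $\y$.

\section{Examples}\label{sec exm}

\begin{example}[The Test Problems of \cite{zhai}]
Examples~1--3 of \cite{zhai} have one coupling variable $y\in[0,1]$ and subproblems in $x_{i,1}\in[-1,1]$ and $x_{i,2}\in\R$. Their constraints become polynomial after multiplication by $y+1$. Suppose that the data are rational and $c_{i,1}\neq0$. An optimal $x_{i,2}$ either makes the constraint active or minimizes a strictly convex quadratic, so it lies in a computable bounded interval. Theorem~\ref{thm one} therefore solves all three problems globally in time nearly linear in $I$.
\end{example}

\begin{example}[Rational Pieces Are Needed]
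Minimize $x\in[0,1]$ subject to $y_1x=y_2$. For $0<y_2\leq y_1$, the value function is $y_2/y_1$. It takes every value in $(0,1]$ arbitrarily close to the origin, where each polynomial tends to a single limit. Hence, a uniform $\epsilon$-approximation needs at least $1/(2\epsilon)$ polynomial pieces, whatever their degrees and shapes.
\end{example}

\begin{example}[The Exact Problem]\label{exm sqrt}
Let leaf $i$ minimize $x_i\geq0$ subject to $x_i^2=a_i+y$, where the $a_i$ are distinct positive integers and $y\in[0,1]$. The master objective $\sum_i\sqrt{a_i+y}$ has algebraic degree $2^I$. Comparing its minimum exactly with an integer is the sum-of-square-roots problem~\cite{abkm}, which our results do not address.
\end{example}

\section{Conclusion and Future Work}\label{sec con}
For polynomial problems with bounded variables and fixed treedepth, primal decomposition gives exactly feasible, globally $\epsilon$-optimal points in time polynomial in the input size and $\log(1/\epsilon)$, and it parallelizes to polylogarithmic time. Unless $\mathrm{P}=\mathrm{NP}$, no subgraph-closed class of unbounded treedepth admits this time bound. We have not implemented GPD-A or optimized its exponents. It remains open to close the gap between $2^{O(d\log d)}$ and $2^{o(d)}$, and to find adaptive rational approximations that keep the guarantee at a practical cost.

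\appendix

\subsection{Proof of Lemma~\ref{lem roots}}\label{app roots}
Set
\[
\eta=\frac{\epsilon}{4(3D+4)^2},\qquad\delta=\frac{\eta^D}{2D},\qquad\kappa=\frac1{4D^4}.
\]
Choose positive integers $M$ and $K$, both at most $(D+\log(1/\epsilon))^{O(1)}$, such that
\begin{equation}\label{eq MK}
2^{-M}\leq\delta^D4^{-D^2},\qquad\gamma\triangleq\exp(-\kappa K/3)\leq\frac{\eta}{4D^{D+2}}.
\end{equation}
The list has one entry for each choice of
\begin{gather*}
c\in\{3,6,\ldots,3(D+1)\},\quad e\in\{2\delta,4\delta,\ldots,2D\delta\},\\
b\in\{1,\ldots,D^2\},\quad r\in\{1,\ldots,D\}.
\end{gather*}
There are at most $2D^5$ choices. Fix $\y$ with $P(\y,\cdot)\not\equiv0$ and a root $t\in[-1,1]$. Steps 1--5 find a choice that approximates $t$. Step 6 shows that each choice defines a rational function of $\y$.

\emph{Step 1: Bounding the roots.}
The open unit disks around the $D+1$ candidates for $c$ are disjoint. Choose $c$ whose disk contains no complex root of $P(\y,\cdot)$. Then
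\[
Q(z)\triangleq z^DP(\y,c+1/z)/P(\y,c)
\]
is a monic polynomial of degree $D$, and all its roots satisfy $|z|\leq1$. One of them is $z^*\triangleq1/(t-c)$, and $|z^*|\geq1/(3D+4)$.

\emph{Step 2: Separating the roots.}
The polynomial $Q$ has at most $D-1$ critical values, and the open disks of radius $\delta$ around the $D$ candidates for $e$ are disjoint. Choose $e$ at distance at least $\delta$ from every critical value. Let $z_1,\ldots,z_D$ be the roots of $Q-e$.

Since $|Q(z_j)|=e\leq\eta^D\leq1$, each $z_j$ is within distance $1$ of a root of $Q$, so $|z_j|\leq2$. Since $\prod_j|z^*-z_j|=e$, some $z_j$ is within $\eta$ of $z^*$. If $\zeta_1,\ldots,\zeta_{D-1}$ are the roots of $Q'$, the two expressions for the resultant of $Q-e$ and $Q'$ give
\[
\prod_{j\neq l}|z_j-z_l|=D^D\prod_{j=1}^{D-1}|Q(\zeta_j)-e|\geq\delta^D .
\]
The left side has fewer than $D^2$ factors, each at most $4$. By \eqref{eq MK}, $|z_j-z_l|\geq2^{-M}$ for all $j\neq l$.

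\emph{Step 3: Choosing a direction.}
Let $w=w_1+\mathrm{i}w_2\neq0$. At most one $b\in\{1,\ldots,D^2\}$ satisfies
\[
|\re((1+\mathrm{i}b)w)|=|w_1-bw_2|<\sigma\triangleq|w|/(2D^2+3).
\]
Indeed, two such values would give $|w_2|<2\sigma$ and $|w_1|<(2D^2+1)\sigma$, hence $|w_1|+|w_2|<|w|$. There are fewer than $D^2$ differences $z_j-z_l$ with $j\neq l$, so we can choose $b$ that is excluded by none of them. Put $\omega=1+\mathrm{i}b$ and $w_{jl}=\omega(z_j-z_l)$. We have $1\leq|\omega|\leq D^2+1$ and $(2D^2+3)(D^2+1)\leq4D^4$. Therefore,
\begin{equation}\label{eq sector}
2^{-M}\leq|w_{jl}|\leq2^M,\quad|\re w_{jl}|\geq\kappa|w_{jl}|,\quad j\neq l.
\end{equation}
In particular, the ranks $r_j\triangleq1+|\{l:\re w_{jl}>0\}|$ form a permutation of $1,\ldots,D$.

\emph{Step 4: Comparing two roots.}
Define
\[
G(w)=\prod_{\nu=-M}^M(2^\nu+w)^K,\qquad H(w)=\frac{G(w)}{G(w)+G(-w)}.
\]
Let $w$ satisfy the bounds in \eqref{eq sector}, with $\re w>0$. Then $|2^\nu-w|<|2^\nu+w|$ for every $\nu$. For $\nu=\lceil\log_2|w|\rceil$, we have $1\leq2^\nu/|w|<2$, so
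\[
\frac{|2^\nu-w|^2}{|2^\nu+w|^2}=1-\frac{4\cdot2^\nu\re w}{|2^\nu+w|^2}\leq1-\frac{8\kappa}{9}.
\]
Thus, $|G(-w)/G(w)|\leq\gamma\leq1/2$. It follows that the denominator of $H$ is nonzero at $\pm w$, that $|H(w)-1|\leq2\gamma$, and that $|H(-w)|\leq2\gamma$. The denominator is also nonzero at $0$, and $H(0)=1/2$. Consequently,
\begin{equation}\label{eq rank}
\rho_j\triangleq\frac12+\sum_{l=1}^DH(w_{jl})\quad\text{satisfies}\quad|\rho_j-r_j|\leq2D\gamma\leq1.
\end{equation}

\emph{Step 5: Selecting a root.}
Let $\ell_r(\rho)=\prod_{s\neq r}(\rho-s)/(r-s)$, where $s$ ranges over $1,\ldots,D$. Define
\[
Z_r\triangleq\sum_{j=1}^Dz_j\,\ell_r(\rho_j).
\]
Within distance $1$ of $\{1,\ldots,D\}$, we have $|\ell_r'|\leq D^D$. By \eqref{eq rank} and \eqref{eq MK}, $Z_r$ differs from the root of rank $r$ by at most $4D^{D+2}\gamma\leq\eta$. By Step 2, we can choose $r$ with $|Z_r-z^*|\leq2\eta$. As $z^*$ is real, $|\re Z_r-z^*|\leq2\eta\leq|z^*|/2$. Hence, $\re Z_r\neq0$ and
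\begin{equation}\label{eq final}
\Big|c+\frac1{\re Z_r}-t\Big|\leq\frac{4\eta}{|z^*|^2}\leq\epsilon .
\end{equation}

\emph{Step 6: Computing the rational functions.}
Let $\mathbf{C}$ be the companion matrix of $Q-e$. Its entries are polynomials in $\y$ divided by $P(\y,c)$. For a $D\times D$ array of $D\times D$ blocks, let $\operatorname{tr}_2$ denote the matrix of block traces. Set
\[
\boldsymbol{\Omega}=\omega(\mathbf{C}\otimes\mathbf{I}-\mathbf{I}\otimes\mathbf{C}),\qquad
\mathbf{R}=\tfrac12\mathbf{I}+\operatorname{tr}_2H(\boldsymbol{\Omega}).
\]
At the fixed $\y$ and for the choices above, $\mathbf{C}=\mathbf{S}\operatorname{diag}(z_j)\mathbf{S}^{-1}$ for some $\mathbf{S}$, since the $z_j$ are distinct. Then $\mathbf{S}\otimes\mathbf{S}$ diagonalizes $\boldsymbol{\Omega}$, with eigenvalues $w_{jl}$. By Step 4, $G(\boldsymbol{\Omega})+G(-\boldsymbol{\Omega})$ is invertible. Moreover, $\mathbf{R}=\mathbf{S}\operatorname{diag}(\rho_j)\mathbf{S}^{-1}$, and so
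\begin{equation}\label{eq trace}
Z_r=\operatorname{tr}\big(\mathbf{C}\,\ell_r(\mathbf{R})\big).
\end{equation}

For every choice of $(c,e,b,r)$, evaluate \eqref{eq trace} symbolically in $\y$. Keep one common denominator for each matrix, and invert by the adjugate formula. There are a constant number of stages. Each is a sum, product, trace, inverse, or evaluation of a polynomial at a matrix, with dimensions and polynomial degrees $(D+\log(1/\epsilon))^{O(1)}$. Each stage multiplies the degree in $\y$ by at most such a factor and is efficient by Statement~\ref{tools}.3.

This gives $Z_r=A/E$, where $A$ and $E$ have Gaussian integer coefficients. Up to a constant, $E$ is a product of powers of $P(\y,c)$ and of the determinant used in the inversion. Thus, $E\neq0$ at the fixed $\y$ for the choices above. With bars conjugating coefficients, put
\[
W=A\bar E+\bar AE,\qquad U=cW+2E\bar E .
\]
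These are integer polynomials. At the fixed $\y$, $W=2|E|^2\re Z_r\neq0$ and $U/W=c+1/\re Z_r$. Now \eqref{eq final} completes the proof.

\subsection{Proofs of Lemma~\ref{lem cover} and Theorem~\ref{thm sum}}\label{app sum}
\subsubsection{Proof of Lemma~\ref{lem cover}}
Let $\y\in\dom v$. Some polynomial $P$ in the formula for the graph of $v$ has $P(\y,\cdot)\not\equiv0$ and $P(\y,v(\y))=0$. Otherwise, all polynomials in the formula would have constant signs for $t$ near $v(\y)$, and the graph would contain a vertical interval.

Apply Lemma~\ref{lem roots} with accuracy $\epsilon/(2B)$ to $P(\y,Bt)$, for each $P$ in the formula. For each resulting pair $(U_j,W_j)$ with $W_j\not\equiv0$, let $R_j=BU_j/W_j+\epsilon/2$. Let $\mathcal{E}_j$ be the set of $\y\in\dom v$ with $W_j(\y)\neq0$ and $v(\y)\leq R_j(\y)\leq v(\y)+\epsilon$. These sets cover $\dom v$. After multiplication by $W_j^2$, each is described with one existential quantifier, for the value $v(\y)$. Statement~\ref{tools}.1 eliminates it.

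\subsubsection{Proof of Theorem~\ref{thm sum}}
Apply Lemma~\ref{lem cover} to each $v_i$ with accuracy $\epsilon/I$, obtaining $\mathcal{E}_{ij}$ and $R_{ij}$. By Statement~\ref{tools}.2, list the attained sign vectors of all polynomials in the formulas for the $\mathcal{E}_{ij}$. The sets $\mathcal{S}_\sigma$ on which the sign vector equals $\sigma$ partition $\R^k$. Each $\mathcal{S}_\sigma$ is contained in or disjoint from each $\mathcal{E}_{ij}$, and $\sigma$ tells which.

Keep $\sigma$ if, for every $i$, some $\mathcal{E}_{ij}$ contains $\mathcal{S}_\sigma$, and let $j(i,\sigma)$ be the first such index. The retained sets partition $\bigcap_i\dom v_i$. On $\mathcal{S}_\sigma$, define
\[
u=\sum_iR_{i,j(i,\sigma)}=U_\sigma/W_\sigma,
\]
where $W_\sigma$ is the product of the denominators. It does not vanish on $\mathcal{S}_\sigma$, and Statement~\ref{tools}.3 computes $U_\sigma$ and $W_\sigma$ efficiently. The graph of $u$ is the disjunction, over the retained $\sigma$, of the conditions $\y\in\mathcal{S}_\sigma$ and $W_\sigma(\y)t=U_\sigma(\y)$. The inequalities follow by summation, and $|u|\leq1+\sum_iB_i$, where $B_i$ bounds $v_i$.

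\subsection{Proof of Theorem~\ref{thm main}}\label{app main}
We use only that each $\varphi_a$ is a semialgebraic function.

\subsubsection{Correctness}
Let $n_a$ be the number of nodes in the subtree of $a$. By \eqref{eq dp}, Theorem~\ref{thm sum}, and induction from the leaves,
\begin{equation}\label{eq sandwich}
V_a\leq v_a\leq V_a+n_a\theta .
\end{equation}
In particular, $V_a$ and $v_a$ have the same domain, so the infeasibility test is correct.

Suppose that the root value $v_{\mathrm{root}}$ is finite. Whenever $v_a(\hat{\y}_a)$ is finite, the point in Step~8 exists and satisfies
\[
\varphi_a(\hat{\x}_a,\hat{\y}_a)+\sum_{b\in\mathcal{C}(a)}v_b(\hat{\y}_b)\leq v_a(\hat{\y}_a)+\theta .
\]
Hence, all terms on the left are finite. By induction from the root, $\hat{\x}$ is well defined and feasible. Summing over $a$ and using \eqref{eq sandwich} gives
\[
f(\hat{\x})\leq v_{\mathrm{root}}+|\T|\theta\leq f^*+2|\T|\theta=f^*+\epsilon .
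\]

\subsubsection{Complexity}
All formulas have $O(d)$ variables. Steps~3 and~4 are efficient by Theorem~\ref{thm sum} and Statement~\ref{tools}.1. In Step~8, first eliminate the two function values from the condition $u_a\leq v_a+\theta$. Then adjoin the polynomials and isolating intervals that specify $\hat{\y}_a$, and apply Statement~\ref{tools}.4. This is efficient as well.

The algorithm thus has $O(L)$ stages of independent efficient procedures. Each stage raises the total length of the data to a power $d^{O(1)}$, and its time obeys the same bound. The total time is $N^{d^{O(L)}}$. For fixed $d$ and $L$, there are a constant number of stages, each taking polylogarithmic time on polynomially many processors.

\subsection{Proof of Theorem~\ref{thm one}}\label{app one}
Call a quantity \emph{small} if it is at most $(s+\log(I/\epsilon))^{O(1)}$. Let $\theta=\epsilon/(10(I+1))$. Compute the leaves' exact value functions, and apply Lemma~\ref{lem cover} with accuracy $\theta$ to them and to the root's function. Each takes small time. Split each domain into a small number of points and bounded open intervals, each carrying one rational function $U/W$ with coprime integer polynomials $U$ and $W$.

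On each piece, $|U/W|\leq B+1$, so $W$ has no zero on the closure of the piece. The minimum and maximum of $|W|$ there are nonzero algebraic numbers of small length, so their logarithms are small in absolute value. If $W$ is not constant, cut the piece wherever $|W|$ is a power of two. This creates a small number of parts. On each, $1/2\leq W/w\leq1$ for some $w=\pm2^\nu$. The polynomial
\[
\frac Uw\sum_{j=0}^{J-1}\Big(1-\frac Ww\Big)^j=\frac UW\Big(1-\Big(1-\frac Ww\Big)^J\Big)
\]
differs from $U/W$ by at most $(B+1)2^{-J}\leq\theta$ for a small $J$. Its degree is small, and its coefficients are dyadic rationals of small length. The same holds for a sum of $I+1$ such polynomials.

Sort all breakpoints and sweep the line. Maintain the sum of the current polynomials and the number of functions that are currently infinite. Each comparison and each replacement of a polynomial takes small time. At each point or interval where all functions are finite, find a $\theta$-minimizer of the sum and evaluate it to within $\theta$. If there is no such point or interval, report infeasibility. Otherwise, let $\hat y$ be the best candidate, which has small length.

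The point $\hat y$ minimizes the piecewise polynomial sum to within $3\theta$, and this sum is within $2(I+1)\theta$ of the master objective. Each leaf finds a feasible $\theta$-minimizer at $\hat y$ in small time. The total error is at most $(5I+7)\theta\leq\epsilon$.

\subsection{Proof of Theorem~\ref{thm limits}}\label{app limits}
\subsubsection{Part 1}
If $\mathcal{G}$ has bounded treedepth, its paths have bounded length, so a depth-first search forest of the interaction graph has bounded height. Add an empty root. The variables of each constraint or monomial form a clique and therefore lie on one path from the root. Assign it to its deepest variable and apply Theorem~\ref{thm main}.

Otherwise, $\mathcal{G}$ contains every path. We use the encoding of Subset Sum by partial sums; see \cite{cp,bm}. Given positive integers $a_1,\ldots,a_n,b$, set $x_0=0$ and minimize $(x_n-b)^2$ subject to
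\[
(x_j-x_{j-1})(x_j-x_{j-1}-a_j)=0,\quad j=1,\ldots,n,
\]
with $0\leq x_j\leq\sum_la_l$. The interaction graph is a path, and the feasible values of $x_n$ are the subset sums. A feasible $1/2$-optimal point has $x_n=b$ exactly when $b$ is a subset sum.

\subsubsection{Part 2}
Recursively fixing the middle variable of this path gives $L=d=\lceil\log_2(n+1)\rceil$. Time $N^{2^{o(d)}}$ would therefore solve Subset Sum, and hence 3-SAT, in time $2^{S^{o(1)}}$ on inputs of length $S$. This contradicts ETH.

\subsubsection{Part 3}
Given a simple graph on $\{1,\ldots,n\}$, let the root hold $\y\in[1,n]^k$. For each $j<l$ and each ordered pair $(a,b)$ of adjacent vertices, add a leaf with variable $x\in[0,1]$ and objective
\[
x\big(4(y_j-a)^2+4(y_l-b)^2-1\big).
\]
This is at least $-1$, and it is negative only if $(y_j,y_l)$ lies in the open disk of radius $1/2$ around $(a,b)$. These disks are disjoint, so each pair $j<l$ contributes at least $-1$. If there is a $k$-clique, then $f^*=-\binom k2$. At a $1/2$-optimal point, every pair then contributes a negative amount, so rounding $\y$ gives a $k$-clique. Since $d=k+1$, the claim follows because, under ETH, $k$-Clique cannot be solved in time $\chi(k)n^{o(k)}$~\cite{chkx}.

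\subsection{Proofs of Corollaries~\ref{cor kkt} and~\ref{cor log}}\label{app cor}
\subsubsection{Proof of Corollary~\ref{cor kkt}}
Let $|f|\leq B$ on $\mathcal{X}$, let $\rho=(4B+2)/\epsilon^2$, and define
\[
\Phi=f+\tfrac\rho2\|([\mathbf{g}]_+,\mathbf{h})\|_2^2 .
\]
Let $\Lambda\geq1$ be a Lipschitz constant of $\nabla\Phi$ on $\mathcal{X}$. Bounding monomials gives $B$ and $\Lambda$ of polynomial length. The function $\Phi$ has the same tree structure as $f$. Its node terms are piecewise polynomial, and Statement~\ref{tools}.2 lists their pieces. By Theorem~\ref{thm main}, compute a minimizer $\hat{\x}$ of $\Phi$ on $\mathcal{X}$ to accuracy $\epsilon^2/(2\Lambda)$.

Since $\Phi(\hat{\x})\leq f^*+\epsilon$, the first two inequalities hold. The step $\x^+=\operatorname{P}_{\mathcal{X}}(\hat{\x}-\nabla\Phi(\hat{\x})/\Lambda)$ lowers $\Phi$ by at least $\frac\Lambda2\|\x^+-\hat{\x}\|_2^2$. Hence, $\Lambda\|\x^+-\hat{\x}\|_2\leq\epsilon$. In each coordinate, a projected step of size $1$ moves at most $\Lambda$ times as far as one of size $1/\Lambda$. As $\nabla\Phi=\nabla f+\nabla\mathbf{g}\boldsymbol{\mu}+\nabla\mathbf{h}\boldsymbol{\lambda}$ at $\hat{\x}$, the third inequality follows.

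\subsubsection{Proof of Corollary~\ref{cor log}}
For $2^{\nu-1}<t\leq2^\nu$,
\[
\log t=\nu\log2-\sum_{j\geq1}(1-2^{-\nu}t)^j/j ,
\]
and truncation after $J$ terms has error at most $2^{-J}$. If $r\leq B$, only $O(1+\log B)$ values of $\nu$ occur for $t=1+r$. Truncate the series and replace $\log2$ by a rational approximation. By Statement~\ref{tools}.1, this turns each logarithmic term into a semialgebraic function of polynomial length, with total error at most $\epsilon/3$. Attach each term as a leaf without variables, and apply Theorem~\ref{thm main} with accuracy $\epsilon/3$.

\subsection{Proof of Theorem~\ref{thm int}}\label{app int}
We claim the following. Given a semialgebraic function $v(\y,\xi)$ with domain $\mathcal{A}\times[0,1]$, in fixed dimension, one can compute in polynomial time a semialgebraic function with domain $\mathcal{A}$ that is within $\epsilon$ of $\int_0^1v(\y,\xi)d\xi$. The theorem follows by minimizing over $\x$, restricting to $\dom\varphi_0\times[0,1]^q$, applying the claim $q$ times, and applying Theorem~\ref{thm main}. It suffices to prove the claim with error $O(\epsilon)$.

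By Theorem~\ref{thm sum} with $I=1$, we may assume that $v$ is a rational function on each set of constant signs of a family $\mathcal{F}$ of polynomials, wherever $v$ is finite. Include the numerators and denominators in $\mathcal{F}$. Let $\Delta$ bound their degrees, and let $|v|\leq B$.

\emph{Step 1: The mesh.}
Let $\mathcal{Z}(\y)$ consist of $0$, $1$, and the real parts of the complex roots of all $P(\y,\cdot)\not\equiv0$ with $P\in\mathcal{F}$. It has at most $m=2+\Delta|\mathcal{F}|$ elements. Let $\delta=\epsilon/(2mB)$, and let $J$ be least with $\delta(9/8)^J\geq1$. Cut $[0,1]$ at all points $z$ and $z\pm\delta(9/8)^j$, with $z\in\mathcal{Z}(\y)$ and $0\leq j\leq J$.

Call a resulting interval $(\alpha,\beta)$ \emph{good} if its distance from $\mathcal{Z}(\y)$ is at least $\delta$. The other intervals lie within $\delta$ of $\mathcal{Z}(\y)$, so together they contribute at most $\epsilon$ to the integral. Because of the cuts around the nearest $z$, a good interval is at distance at least $8(\beta-\alpha)$ from $\mathcal{Z}(\y)$.

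\emph{Step 2: Quadrature.}
Consider a good interval with midpoint $\xi_0$ and half-length $r$. On it, $v(\y,\cdot)$ is a single rational function $U/W$, and every complex zero of $W$ is at distance at least $17r$ from $\xi_0$. Factoring $W$ gives
\[
2^{-\Delta}\leq|W(\zeta)/W(\xi_0)|\leq2^\Delta\quad\text{for }|\zeta-\xi_0|\leq8r .
\]
Thus, $|U|\leq2^\Delta B|W(\xi_0)|$ on the interval. Bernstein's inequality states that a polynomial of degree at most $\Delta$ bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^\Delta$ at every complex $\zeta$. Hence, $|U/W|\leq68^\Delta B$ on the disk.

Interpolate $U/W$ at the $n$ points $\alpha+j(\beta-\alpha)/(n+1)$, $j=1,\ldots,n$. Hermite's contour formula on the boundary of the disk bounds the error on the interval by $\frac87(2/7)^n68^\Delta B$. This is at most $\epsilon$ for some $n=O(1+\Delta+\log(B/\epsilon))$. The interpolant has integral $\sum_jp_j(\y,\alpha)$, where
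\[
p_j(\y,\alpha)=(\beta-\alpha)\,w_j\,v\Big(\y,\alpha+\frac{j(\beta-\alpha)}{n+1}\Big)
\]
and the $w_j$ are rational weights of polynomial length. Summing over $j$ and over the good intervals approximates $\int_0^1v(\y,\xi)d\xi$ to within $2\epsilon$.

\emph{Step 3: Summing over the intervals.}
The condition that $(\alpha,\beta)$ is a good interval for $\y\in\mathcal{A}$ has polynomial length and a constant number of quantified variables. By Statement~\ref{tools}.1, each $p_j$ is a semialgebraic function computable in polynomial time. Their common domain contains finitely many $\alpha$ for each $\y$.

Close the polynomials defining this domain under $\partial/\partial\alpha$, and list their attained sign vectors. Thom's lemma~\cite{bpr} states that a sign condition on a family of univariate polynomials closed under differentiation defines a connected set, possibly empty. Hence, for each $\y$ and each sign vector $\sigma$ belonging to the domain, at most one $\alpha$ realizes $\sigma$.

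For $\y\in\mathcal{A}$, let $p_{j,\sigma}(\y)$ be $p_j(\y,\alpha)$ if this $\alpha$ exists, and $0$ otherwise. These are polynomially many semialgebraic functions, and their sum is the sum in Step~2. Theorem~\ref{thm sum} approximates it, which proves the claim.

\end{document}
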